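# Tropical Logistic Regression on Tree Space: Consistency without Compactness and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical logistic regression classifies a phylogenetic tree by its tropical distances to two centres. Aliatimis, Yoshida, Boyacı and Grant proved that its maximum likelihood estimator is weakly consistent over a compact parameter set, and conjectured the rate $n^{-1/2}$. Their proof needs a covariate density that is positive on the whole tropical projective torus, which excludes data consisting of equidistant trees.

We prove strong consistency with no compactness or moment assumption, both on the torus and on the space of equidistant trees with at least four leaves. With a second moment, the rate is $n^{-1/2}$ whenever the true centres differ, and in regular models the estimator is asymptotically normal and efficient. When the true centres coincide but are fitted separately, the conjecture fails: under a density condition, the error has exact order $n^{-1/3}$.

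## Introduction

Gene trees reconstructed from different loci often disagree, and a basic task in phylogenomics is to sort them into classes. Equidistant trees form a tropical linear space [2], so it is natural to build classifiers from the tropical metric. Aliatimis, Yoshida, Boyacı and Grant [1] introduced tropical logistic regression for this purpose. It has since been implemented in the TML package [3] and extended to neural networks [15].

The consistency theorem of [1, Section 2.3] gives convergence in probability of the maximum likelihood estimator (MLE), for compact parameter sets and square-integrable covariates. Its proof also uses that the covariate has a positive density on the whole tropical projective torus. Equidistant trees on $m$ leaves occupy only $m-2$ of the $\binom m2-1$ dimensions of that torus, so the proof does not reach them. The rate $n^{-1/2}$ is conjectured in [1, Section 3.1]. We know of no later improvement of the theorem and no resolution of the conjecture.

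Related work treats tropical Fermat–Weber points on tropical linear spaces [6] and Fréchet means for polytope norms [10]. Sharp results for classical logistic regression [4] concern a concave likelihood, which is not available here. Local guarantees for regression with differences of max-affine functions appear in [9]. Rates slower than $n^{-1/2}$ at singular parameters are familiar from segmented regression [7] and finite mixtures [5, 8].

In this paper, the theorem of [1] is extended to tree-valued covariates, freed of compactness and moment assumptions, and given rates. The main new ingredient is geometric: on a tropical linear space, a difference of distance functions centred in that space determines its parameters, even against competitors that escape to infinity. The limits used in this argument are horofunctions (see [14]). The passage from identifiability to consistency follows van de Geer's Hellinger argument [11], and the empirical process tools are standard [12, 13].

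Section 1 reviews the geometry. Section 2 states the theorems, which are proved in Appendix A. Section 3 gives examples and counterexamples, and Section 4 is a discussion.

## 1 Tropical Geometry and Phylogenetic Trees

### 1.1 Tropical Basics

Let $E=[e]$, and let $V=\mathbb R^e/\mathbb R\mathbf 1$ be the tropical projective torus.

**Definition 1.1 (Tropical distance).** For $x,\omega\in V$, put $\|x\|=\max_i x_i-\min_i x_i$ and $d(x,\omega)=\|x-\omega\|$.

Let $\operatorname{gap}(x)$ be the smallest nonzero value of $|x_i-x_j|$, with $\operatorname{gap}(0)=\infty$. Define
$$D_\omega u(x)=\max\{u_i:i\in\arg\min(x-\omega)\}-\min\{u_i:i\in\arg\max(x-\omega)\}.$$
The map $u\mapsto D_\omega u(x)$ is positively homogeneous and $1$-Lipschitz. Directly from the definitions,
$$d(x,\omega+u)=d(x,\omega)+D_\omega u(x)\qquad\text{if }\|u\|\le\operatorname{gap}(x-\omega).\tag{1}$$

### 1.2 Equidistant Trees and Tropical Linear Spaces

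Throughout, $M$ is a simple matroid on $E$ of rank $r\ge3$.

**Definition 1.2 (Bergman fan [2]).** The tropical linear space $L\subseteq V$ of $M$ consists of those $x$ for which every sublevel set $\{i:x_i\le a\}$ is a flat of $M$.

Two cases matter most.

- For the free matroid, $L=V$ and $r=e$.
- For the graphic matroid of the complete graph $K_m$, $L$ is the space $\mathcal U_m$ of ultrametrics, that is, of equidistant trees on $m$ leaves. Here $e=\binom m2$ and $r=m-1$, so we require $m\ge4$.

The space $L$ is the union of the cones
$$x=-\sum_{j=1}^{r-1}s_j\mathbf 1_{F_j},\qquad s_j\ge0,\tag{2}$$
one for each maximal chain of flats $\emptyset\subsetneq F_1\subsetneq\dots\subsetneq F_r=E$. The *open cones*, where all $s_j>0$, are relatively open in $L$. In $\mathcal U_m$ they consist of the binary trees with distinct node heights. Densities on $L$ are taken with respect to Lebesgue measure in the coordinates $s$.

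## 2 Method

### 2.1 Model

Let $S$ be the logistic function and $\Theta=V^2\times(0,\infty)^2$. For $\theta=(\omega_0,\omega_1,\lambda_0,\lambda_1)\in\Theta$, the model of [1], written in the precisions $\lambda_y=1/\sigma_y$, has log-odds
$$h_\theta(x)=\lambda_0d(x,\omega_0)-\lambda_1d(x,\omega_1)+b(\lambda),\qquad b(\lambda)=(e-1)\log(\lambda_1/\lambda_0).$$
The *one-species* submodel imposes $\omega_0=\omega_1$, and the *two-species* submodel imposes $\lambda_0=\lambda_1$. For independent copies $(X_i,Y_i)$ of $(X,Y)$, the log-likelihood is
$$l_n(\theta)=\frac1n\sum_{i=1}^n\log\pi_\theta(X_i,Y_i),\qquad \pi_\theta(x,y)=S\big((2y-1)h_\theta(x)\big).$$

Write $\theta^*$ for the true parameter and $h^*=h_{\theta^*}$. Our standing assumption is the following.

**(A)** The law of $X$ has support $L$, and $Y\mid X\sim\mathrm{Bernoulli}(S(h^*(X)))$. The centres $\omega_0^*,\omega_1^*$ lie in $L$, and $(\omega_0^*,\lambda_0^*)\ne(\omega_1^*,\lambda_1^*)$.

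The last condition is necessary, since otherwise $h^*\equiv0$. For $L=V$, assumption (A) follows from the hypotheses used in the proof in [1]. Only the true centres must lie in $L$. Fitted centres may lie anywhere in $V$.

### 2.2 Identifiability and Consistency

**Proposition 1.** *Assume (A). If $\theta_n\in\Theta$ and $h_{\theta_n}\to h^*$ pointwise on a dense subset of $L$, then $\theta_n\to\theta^*$.*

No bound is imposed on the centres or precisions of $\theta_n$. This is what allows compactness to be dropped.

**Theorem 2.1 (Consistency).** *Assume (A). For every neighbourhood $U$ of $\theta^*$, almost surely*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta\setminus U}\big(l_n(\theta)-l_n(\theta^*)\big)<0.$$
*Hence every estimator with $l_n(\hat\theta_n)\ge l_n(\theta^*)$ converges almost surely to $\theta^*$. In particular, if $\Theta_0\ni\theta^*$ is closed in $\Theta$, then almost surely the MLE over $\Theta_0$ exists for all large $n$ and converges to $\theta^*$.*

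### 2.3 Rates and Asymptotic Normality

By (1), the one-sided derivative of $h_\theta$ at $\theta^*$ in the direction $t=(u_0,u_1,\mu_0,\mu_1)\in V^2\times\mathbb R^2$ is
$$\dot h_t=\lambda_0^*D_{\omega_0^*}u_0-\lambda_1^*D_{\omega_1^*}u_1+\mu_0\Big(d(\cdot,\omega_0^*)-\frac{e-1}{\lambda_0^*}\Big)-\mu_1\Big(d(\cdot,\omega_1^*)-\frac{e-1}{\lambda_1^*}\Big).$$
On tree space, ties between coordinates can make this nonlinear in $t$.

**Proposition 2.** *Assume (A) and $\omega_0^*\ne\omega_1^*$. If $\dot h_t(X)=0$ almost surely, then $t=0$.*

If the centres coincide, then $\dot h_t\equiv0$ in each direction
$$t(z)=(z/\lambda_0^*,\ z/\lambda_1^*,\ 0,\ 0),\qquad z\in V.$$
For that case we use one more condition.

**(B)** The covariate has a density on $L$ that is bounded away from zero on bounded sets, and $\mathbb P(\operatorname{gap}(X-\omega_0^*)\le\delta)=O(\delta)$ as $\delta\to0$.

In each cone, the event in (B) is covered by finitely many slabs of width $O(\delta)$. The probability bound therefore holds whenever the density is at most $C\exp(-c\|x\|)$.

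**Theorem 2.2 (Rates).** *Assume (A) and $\mathbb E\|X\|^2<\infty$, and let $l_n(\hat\theta_n)\ge l_n(\theta^*)$.*

*i. If $\omega_0^*\ne\omega_1^*$, then $\hat\theta_n-\theta^*=O_p(n^{-1/2})$.*

*ii. If $\omega_0^*=\omega_1^*=\omega^*$ and (B) holds, then $d(\hat\omega_y,\omega^*)=O_p(n^{-1/3})$ for $y=0,1$, while*
$$\hat\lambda-\lambda^*=O_p(n^{-1/2}),\qquad \lambda_0^*(\hat\omega_0-\omega^*)-\lambda_1^*(\hat\omega_1-\omega^*)=O_p(n^{-1/2}).$$

Part i proves the conjectured rate for the two-species model. Part ii proves it for the one-species model under (B), since there $\hat\omega_0=\hat\omega_1$ and $\lambda_0^*\ne\lambda_1^*$.

**Definition 2.3 (Regular model).** If $L=V$, put $W_0=W_1=V$. Otherwise suppose that each $\omega_y^*$ lies in an open cone, and let $W_y$ be the span of that cone. A set $\Theta_0\ni\theta^*$, closed in $\Theta$, is *regular* if near $\theta^*$ it equals $\theta^*+W$ for a linear subspace $W\subseteq W_0\times W_1\times\mathbb R^2$.

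For such centres, $L^2\times(0,\infty)^2$ is regular. So are its one-species and two-species submodels when they contain $\theta^*$. For $L=V$, so is any compact set with $\theta^*$ in its interior.

**Theorem 2.4 (Normal limit or cube-root rate).** *Assume (A), that $\mathbb E\|X\|^2<\infty$, and that $X$ has a density on $L$. Let $\hat\theta_n$ be an MLE over a regular set $\Theta_0$.*

*i. Suppose that $\omega_0^*\ne\omega_1^*$, or that $W$ contains no $t(z)$ with $z\neq0$. Then the Fisher information $\mathcal I(t)=\mathbb E[S'(h^*(X))\dot h_t(X)^2]$ is a positive definite quadratic form on $W$, and*
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

*ii. In the remaining case, if (B) holds, then for $y=0,1$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(\epsilon\le n^{1/3}d(\hat\omega_y,\omega_y^*)\le1/\epsilon\big)=1.$$

**Remark 1.** In case ii, no estimator is uniformly faster near $\theta^*$. Keep the law of $X$ fixed. By (9) below, the Kullback–Leibler divergence between the sample laws at $\theta^*$ and $\theta^*+t(z)$ is $O(n\|z\|^3)$. For $\|z\|=cn^{-1/3}$ with $c$ small, their total variation distance is therefore at most $1/2$. Under one of the two laws, any estimator of $\omega_0$ errs by at least $\|z\|/(2\lambda_0^*)$ with probability at least $1/4$.

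## 3 Examples

### 3.1 Tropical Laplace and Coalescent Covariates

**Example 3.1.** Suppose that the classes are equiprobable and have distinct densities proportional to $\exp(-\lambda_y^*d(x,\omega_y^*))$ on $V$. This is the model from which [1] derives $h_\theta$, and it satisfies (A), (B) and the moment condition. The first toy example of [1] has $e=3$, a common centre, $\sigma_0=1$ and $\sigma_1=5$. For these data the one-species MLE is asymptotically normal at rate $n^{-1/2}$. The centres fitted in the general model have error of exact order $n^{-1/3}$.

**Example 3.2.** Consider the multispecies coalescent with one lineage per species and constant population size above the root. With positive probability no lineages merge below the root. On that event the ranked topology is uniform and the coordinates $s_j$ are independent exponential variables. The gene tree therefore has support $\mathcal U_m$, as (A) requires, although it has no density on $V$.

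### 3.2 Necessity of the Hypotheses

**Example 3.3 (Centres outside tree space).** Let $m\ge4$. For $a,c\in[0,1]$, let $\omega(a,c)$ have coordinates $\omega_{12}=a$, $\omega_{13}=c$, $\omega_{23}=1$, and zeros elsewhere. Fix $x\in\mathcal U_m$.

Since $x_{1j}\le\max(x_{14},x_{j4})$ for $j=2,3$, the value $\max(x-\omega)$ depends on neither $a$ nor $c$. Since $x_{23}\le\max(x_{12},x_{13})$, the value $\max(\omega-x)$ depends on at most one of them. Hence $d(x,\omega(1,c))-d(x,\omega(0,c))$ is independent of $c$. The parameters $(\omega(1,c),\omega(0,c),1,1)$ cannot be distinguished from tree data, even within a compact parameter set.

**Example 3.4 (Three leaves).** The space $\mathcal U_3$ consists of the three rays $-s\mathbf 1_{\{i\}}$. Let
$$\theta^*=\big((-2,0,0),(-1,0,0),1,1\big),\qquad \theta_N=\big((-2,0,N),(-1,0,N+\tfrac12),2,2\big).$$
For $s\le N$, both log-odds functions equal $|s-2|-|s-1|$ on the first ray and $1$ on the others. Thus $l_n(\theta_N)=l_n(\theta^*)$ for all $N\ge\max_i\|X_i\|$, and Theorem 2.1 fails for $m=3$.

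## 4 Discussion

The fitted centres of tropical logistic regression can be recovered from tree data alone, provided that the true centres are trees with at least four leaves. Fitting two centres when there is only one lowers the rate from $n^{-1/2}$ to $n^{-1/3}$. This gives a statistical reason to keep the one-species model separate.

As in [1], the logistic model is assumed to be correctly specified. Our constants depend on $\theta^*$ and on the law of $X$. We have not identified the limit law in Theorem 2.4(ii), and we do not treat the separate conjecture of [1] on Fermat–Weber points.

## Appendix A: Proofs

Write
$$\alpha=\omega_0^*,\quad\beta=\omega_1^*,\quad v=\alpha-\beta,\quad I=\arg\max v,\quad J=\arg\min v,\quad\kappa^*=\lambda_0^*-\lambda_1^*.$$
We fix representatives in $\mathbb R^e$ when coordinates are needed. Constants $c,C$ may change from line to line.

### Prerequisites for Propositions 1 and 2

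A *line* is a flat of rank two. Distinct elements $p,q$ lie on a unique line $\overline{pq}$. For $p$ on a line $T$, define
$$\psi_{p,T}(\omega)=\max_T\omega-\omega_p\ge0,\qquad\text{so that}\qquad\psi_{p,T}(\omega)-\psi_{q,T}(\omega)=\omega_q-\omega_p.\tag{3}$$
These numbers determine $\omega\in V$.

If $\omega\in L$, the flat $\{i:\omega_i<\max_T\omega\}$ does not contain $T$. Hence at most one $p\in T$ has $\psi_{p,T}(\omega)>0$. We call it the *low point* of $\omega$ on $T$.

For each line $T$, fix a maximal chain $T=F_2\subsetneq\dots\subsetneq F_r$ and put $H_T=F_{r-1}$. Adding $F_1=\{p\}$ gives a cone (2), called the *$(p,T)$-cone*.

**Lemma A.1.** *Let $\omega\in V$. In the $(p,T)$-cone, if $s_2,\dots,s_{r-1}>\|\omega\|$, then*
$$d(x,\omega)=\max\{s_1,\psi_{p,T}(\omega)\}+\sum_{j\ge2}s_j+\omega_p-\min_{E\setminus H_T}\omega.\tag{4}$$

*Proof.* The maximum of $x-\omega$ is attained on $E\setminus H_T$, where $x=0$. The maximum of $\omega-x$ is attained on $T$, and equals $\sum_{j\ge2}s_j+\max\{s_1+\omega_p,\max_T\omega\}$. ∎

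Call $(p,T)$ *separating* if $\psi_{p,T}(\alpha)\ne\psi_{p,T}(\beta)$. In that case $p$ is the low point of $\alpha$ or of $\beta$ on $T$. By (3), if $v_p\ne v_q$, then $(p,\overline{pq})$ or $(q,\overline{pq})$ is separating.

Call $B\subseteq E$ *balanced on $T$* if, for every separating pair $(p,T)$,
$$p\in B\iff B\cap(T\setminus\{p\})\ne\emptyset.$$

**Lemma A.2.** *Let $\alpha\ne\beta$, $p\in I\setminus B$, $q\in J\setminus B$ and $T_0=\overline{pq}$. If $B$ is balanced on every line other than $T_0$, then $B\subseteq T_0$. If it is also balanced on $T_0$, then $B=\emptyset$.*

*Proof.* Let $i\in\{p,q\}$ and $k\in B$ satisfy $v_k\ne v_i$, and suppose that $B$ is balanced on $T=\overline{ik}$. We claim that
$$(\alpha+\beta)_k<(\alpha+\beta)_i,$$
and that some $k'\in B\cap T$ has $(\alpha_{k'},\beta_{k'})=(\alpha_i,\beta_i)$.

The pair $(i,T)$ is not separating, because $i\notin B$ and $k\in B$. Hence $(k,T)$ is separating, and there is $k'\in B\cap T$ other than $k$. One centre has low point $k$, so its $\psi_{i,T}$ vanishes. As $(i,T)$ is not separating, $\psi_{i,T}$ vanishes for both centres. This proves the inequality, and gives
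$$v_j-v_i=\psi_{j,T}(\beta)-\psi_{j,T}(\alpha)\qquad(j\in T).$$
If $k'$ were the low point of the other centre, then $v_k-v_i$ and $v_{k'}-v_i$ would have opposite signs. This is impossible because $v_i$ is an extreme value of $v$. So $k'$ is the low point of neither centre, which proves the claim.

Now suppose that $B$ is balanced on all lines and contains some $k$. Write $\{i,i'\}=\{p,q\}$ with $v_i\ne v_k$. The claim for $(i,k)$ produces $k'$. The claim for $(i',k')$ gives $(\alpha+\beta)_i<(\alpha+\beta)_{i'}$ and produces $k''$. The claim for $(i,k'')$ gives the reverse inequality, a contradiction.

If $k\notin T_0$, then $\overline{ik}$ meets $T_0$ only in $i\notin B$. So $k'\notin T_0$, and likewise $k''\notin T_0$. The same contradiction is then reached without using $T_0$. ∎

**Lemma A.3.** *Let $\alpha\ne\beta$. If $u_p=\max_{T\setminus\{p\}}u$ for every separating pair $(p,T)$, then $\arg\max u$ contains $I$ or contains $J$.*

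*Proof.* The set $\arg\max u$ is nonempty and balanced on every line. Apply Lemma A.2. ∎

### Proof of Proposition 1

It suffices to show that every subsequence has a further subsequence converging to $\theta^*$. We therefore pass to subsequences freely.

**Step 1: the limiting equation.** Put $f_{yn}=d(\cdot,\omega_{yn})-\|\omega_{yn}\|$. We may assume that $\omega_{yn}-\min\omega_{yn}\to a_y$ and $\max\omega_{yn}-\omega_{yn}\to a'_y$ in $[0,\infty]^E$. Then $f_{yn}$ converges locally uniformly to
$$f_y(x)=\max_{i\in A_y}(x_i-a_{yi})+\max_{i\in B_y}(-x_i-a'_{yi}),\tag{5}$$
where $A_y$ and $B_y$ are the nonempty sets of finite coordinates of $a_y$ and $a_y'$. There are two possibilities:

- $f_y$ has *finite type*: $\omega_{yn}\to\gamma_y\in V$ and $A_y=B_y=E$.
- $f_y$ has *infinite type*: $\|\omega_{yn}\|\to\infty$ and $A_y\cap B_y=\emptyset$.

For a nonempty proper flat $F$, the slope of $s\mapsto f_y(-s\mathbf 1_F)$ for large $s$ is
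$$\nu_y(F)=\mathbb I(F\cap B_y\ne\emptyset)-\mathbb I(A_y\subseteq F).$$
For finite type, $\nu_y\equiv1$. For infinite type, $\nu_y(\{i\})$ equals $1$ on $B_y$ and is at most $0$ elsewhere. In either case $f_y$ is nonconstant on $L$.

Work in the coordinates $s$ of any cone. Almost every point is the centre of a ball on which $f_0,f_1,h^*$ are affine. The $f_{yn}$ are convex, so their gradients converge uniformly on a smaller ball. These gradients lie in the finite set $\{0,\pm1\}^{r-1}$, so they eventually equal $\nabla f_y$ there. Thus $h_{\theta_n}$ is eventually affine on the smaller ball, and convergence on a dense set gives
$$\lambda_{0n}\nabla f_0-\lambda_{1n}\nabla f_1\to\nabla h^*\qquad\text{almost everywhere}.$$

In the *bounded case*, $\lambda_{yn}\to\kappa_y\in[0,\infty)$ for both $y$.

In the *unbounded case*, $\max_y\lambda_{yn}\to\infty$. Divide the last display by this maximum. Each $\nabla f_y$ has entries in $\{0,\pm1\}$ and is nonzero on some open set. It follows that $\lambda_{0n}/\lambda_{1n}\to1$ and $\nabla f_0=\nabla f_1$ almost everywhere. Hence $f_0=f_1$ on $L$, and $\lambda_{0n}-\lambda_{1n}$ has a finite limit. Let $\kappa_0$ and $\kappa_1$ be the positive and negative parts of that limit.

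All cones contain the origin, so in both cases
$$h^*=\kappa_0f_0-\kappa_1f_1+\text{const}\qquad\text{on }L.\tag{6}$$

**Step 2: if $\kappa_y>0$, then $f_y$ has finite type.** Suppose not. By (6), $\kappa_0\nu_0-\kappa_1\nu_1\equiv\kappa^*$. Looking at singletons shows that both coefficients are positive, both functions have infinite type, $B_0=B_1=:B$, and $\kappa_0-\kappa_1=\kappa^*$. For $i\notin B$ we then obtain
$$\kappa_0\big(1+\mathbb I(A_0=\{i\})\big)=\kappa_1\big(1+\mathbb I(A_1=\{i\})\big).$$

If $\kappa_0>\kappa_1$, this forces $A_1=\{i\}\ne A_0$ for every $i\notin B$. Then $E\setminus B$ is a singleton, so $A_0=A_1$, a contradiction. By symmetry, $\kappa_0=\kappa_1$. Consequently $\lambda_0^*=\lambda_1^*$, and $\alpha\ne\beta$ by (A). Also $\nu_0=\nu_1$, so a line contains $A_0$ if and only if it contains $A_1$.

By (4) at a separating pair, $h^*$ has $s_1$-slope $\pm\lambda_0^*$ on an open set. The slopes of $f_0-f_1$ are integers, so $\kappa_0\le\lambda_0^*$. From (5) and (6),
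$$2\lambda_0^*\|v\|=h^*(\beta)-h^*(\alpha)\le\kappa_0\Big(\max_Bv-\min_{A_0}v+\max_{A_1}v-\min_Bv\Big)\le2\kappa_0\|v\|.$$
Equality must hold, so there are $p\in A_1\cap I$ and $q\in A_0\cap J$. Neither lies in $B$. No line other than $T_0=\overline{pq}$ contains $A_0$ or $A_1$.

Let $T\ne T_0$ and $i\in T$, and consider the $(i,T)$-cone with $s_2,\dots,s_{r-1}$ large. The first maximum in (5) is attained outside $T$, so it does not depend on $s_1$. The second has $s_1$-slope $0$ if $i\notin B$, and slope $1$ if $B\cap T=\{i\}$. In either situation $f_0-f_1$ is independent of $s_1$, so $(i,T)$ is not separating.

Thus every separating pair $(i,T)$ with $T\ne T_0$ has $i\in B$ and $|B\cap T|\ge2$. In particular $B$ is balanced on these lines, and Lemma A.2 gives $B\subseteq T_0$.

Since $r\ge3$, there is $k\notin T_0$. Choose $i\in\{p,q\}$ with $v_i\ne v_k$. The line $\overline{ik}\ne T_0$ carries a separating pair, so it contains two points of $B\subseteq T_0$. This is impossible, which completes Step 2.

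Choose $\gamma_y$ arbitrarily if $f_y$ has infinite type, in which case $\kappa_y=0$. Then
$$h^*=\kappa_0d(\cdot,\gamma_0)-\kappa_1d(\cdot,\gamma_1)+\text{const}\qquad\text{on }L.$$
By (4), the $s_1$-derivative of each side is the distribution function of a signed measure on $[0,\infty)$. Hence, for every $\psi=\psi_{p,T}$,
$$\lambda_0^*\delta_{\psi(\alpha)}-\lambda_1^*\delta_{\psi(\beta)}=\kappa_0\delta_{\psi(\gamma_0)}-\kappa_1\delta_{\psi(\gamma_1)}.\tag{7}$$

**Step 3: distinct centres.** At a separating pair, (7) gives $\kappa_y=\lambda_y^*$, $\psi(\gamma_0)=\psi(\alpha)$ and $\psi(\gamma_1)=\psi(\beta)$. Both $\kappa_y$ are positive, so we are in the bounded case.

Taking first moments in (7) for all pairs and using (3), we get
$$\lambda_0^*(\gamma_0-\alpha)=\lambda_1^*(\gamma_1-\beta)=:u\quad\text{in }V.$$
Let $(p,T)$ be separating, say with $\psi(\alpha)>0$; the other case is symmetric. Then $\alpha$ is constant on $T\setminus\{p\}$, and $\psi(\gamma_0)=\psi(\alpha)$ gives $u_p=\max_{T\setminus\{p\}}u$. By Lemma A.3, $\arg\max u$ contains $I$ or $J$.

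Evaluating $h^*(\beta)-h^*(\alpha)$ in both representations gives
$$(\lambda_0^*+\lambda_1^*)\|v\|=\big(\|u+\lambda_0^*v\|-\|u\|\big)+\big(\|u-\lambda_1^*v\|-\|u\|\big).$$
Both triangle inequalities are therefore equalities. So $u$ shares a minimizing coordinate with $v$, and also with $-v$. Thus $\arg\min u$ meets both $J$ and $I$, and hence meets $\arg\max u$. This means that $u=0$ in $V$, and $\theta_n\to\theta^*$.

**Step 4: equal centres.** Exchanging the labels if necessary, assume $\kappa^*>0$. By (7), $\kappa_0=\kappa^*+\kappa_1$ and $\gamma_0=\alpha$. If $\kappa_1>0$, then also $\gamma_1=\alpha$.

In the bounded case, $\kappa_1=0$ would give $h_{\theta_n}\le\lambda_{0n}d(\cdot,\omega_{0n})+b(\lambda_n)\to-\infty$. So $\kappa_1>0$, and passing to the limit gives $b(\kappa)=b(\lambda^*)$. The ratio and the nonzero difference of two positive numbers determine them. Hence $\kappa=\lambda^*$ and $\theta_n\to\theta^*$.

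In the unbounded case, $f_1=f_0$ on $L$, so $f_1$ also has finite type and both sequences of centres are bounded. Moreover $\lambda_{0n}-\lambda_{1n}\to\kappa^*$ and $b(\lambda_n)\to0$. On a dense set, therefore,
$$\chi_n:=\lambda_{1n}\big(d(\cdot,\omega_{0n})-d(\cdot,\omega_{1n})\big)\to b(\lambda^*)\ne0.$$
Put $z_n=\lambda_{1n}(\omega_{0n}-\omega_{1n})$. In the part of the $(p,T)$-cone where all $s_j$ are large, (4) shows that $\chi_n$ equals a constant of the form $(z_n)_p+c_{n,T}$. Hence $(z_n)_p-(z_n)_q\to0$ for all $p,q$. Then $|\chi_n|\le\|z_n\|\to0$, a contradiction. ∎

### Proof of Proposition 2

By (A), $\dot h_t$ vanishes on a dense subset of $L$. Consider the $(p,T)$-cone with $s_2,\dots,s_{r-1}$ large. For $\omega\in\{\alpha,\beta\}$, formula (4) gives
$$D_\omega u=c(\omega,u,T)+\begin{cases}u_p,&s_1>\psi_{p,T}(\omega),\\ \max_{T\setminus\{p\}}u,&0<s_1<\psi_{p,T}(\omega).\end{cases}$$
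Thus $\dot h_t$ is affine, and hence zero, on each open region cut out by the two thresholds.

At a separating pair, the $s_1$-slopes between and beyond the thresholds give $\mu_0=\mu_1=0$. For large $s_1$, comparing the points of each line gives $\lambda_0^*u_0=\lambda_1^*u_1=:u$ in $V$. So $\dot h_t=D_\alpha u-D_\beta u$. At a separating pair, the absence of a jump at the larger threshold gives $u_p=\max_{T\setminus\{p\}}u$.

By Lemma A.3, after exchanging $\alpha$ and $\beta$ if necessary, $I\subseteq\arg\max u$. For $x$ near $\alpha$ we have $\arg\max(x-\beta)\subseteq I$, and therefore $D_\beta u(x)\le0$.

Let $G_1\subsetneq\dots\subsetneq G_k=E$ be the nonempty sublevel sets of $\alpha$, and let $G_0=\emptyset$. As in [2], form the matroid
$$M_\alpha=\bigoplus_j(M|G_j)/G_{j-1},$$
which is loopless of rank $r$. For small $y$, the sublevel sets of $\alpha+y$ have the form $G_{j-1}\cup\{i\in G_j\setminus G_{j-1}:y_i\le a\}$. Hence $\alpha+y\in L$ exactly when all sublevel sets of $y$ are flats of $M_\alpha$.

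Suppose $u\ne0$. Since $M_\alpha$ has at least two parallel classes, there are nonparallel $p,q$ with $u_p>u_q$. Extend them to an ordered basis with $p$ first and $q$ last. The closures of its initial segments form a maximal chain of flats of $M_\alpha$.

For small $y$ in the open cone of this chain, $p\in\arg\min y$ and $q\in\arg\max y$. So $\dot h_t(\alpha+y)\ge u_p-u_q>0$. These points $\alpha+y$ form a nonempty relatively open subset of $L$, a contradiction. ∎

### Prerequisites for Theorems 2.1, 2.2 and 2.4

**Theorem A.4** ([13, Theorems 2.4.3, 2.6.7 and 2.14.1]). *Let $Z,Z_1,Z_2,\dots$ be i.i.d. Let $\mathcal G$ be a pointwise measurable VC-subgraph class with a square-integrable envelope $G$. Then $\sup_{g\in\mathcal G}|n^{-1}\sum_ig(Z_i)-\mathbb Eg(Z)|$ tends to zero almost surely. Its expectation is at most $Cn^{-1/2}(\mathbb EG^2)^{1/2}$, where $C$ depends only on the VC index.*

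A signed sum of at most four functions $h_\theta$ is a difference of two maxima of at most $e^8$ affine functions. Its subgraph is a union of boundedly many intersections of boundedly many half-spaces. Such sums therefore form a VC-subgraph class. This property is preserved under monotone transformations and under addition of, or multiplication by, a fixed function [13, Lemmas 2.6.17–18]. Continuity in $\theta$ gives pointwise measurability. This covers every class used below.

**Theorem A.5** ([12, Theorem 5.39]). *Suppose that a finite-dimensional model is differentiable in quadratic mean at an interior point, with nonsingular information $\mathcal I$. Suppose also that near this point its log-density is Lipschitz in the parameter, with a square-integrable Lipschitz constant. Then any consistent MLE satisfies $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$.*

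Put $g_\theta=h_\theta-h^*$, $\varepsilon_i=Y_i-S(h^*(X_i))$, $\Psi(a)=\log(1+\exp a)$ and
$$R_x(a)=\Psi(h^*(x)+a)-\Psi(h^*(x))-aS(h^*(x)).$$
Then $R_x(0)=R_x'(0)=0$ and $0<R_x''\le1/4$, and $R_x'''$ is uniformly bounded. Moreover,
$$\Lambda_n(\theta):=n\big(l_n(\theta)-l_n(\theta^*)\big)=\sum_{i=1}^n\big[\varepsilon_ig_\theta(X_i)-R_{X_i}(g_\theta(X_i))\big].\tag{8}$$

Fix a norm $|\cdot|$ on $V^2\times\mathbb R^2$, and write $\theta-\theta^*=t=(u_0,u_1,\mu_0,\mu_1)$. If $\alpha\ne\beta$, put $\rho(\theta)=|t|$. If $\alpha=\beta$, put
$$z=\lambda_1^*u_1,\qquad t'=t-t(z),\qquad\rho(\theta)=|t'|+\|z\|^{3/2}.$$
Note that $|t'|$ is comparable to $|\mu_0|+|\mu_1|+\|\lambda_0^*u_0-\lambda_1^*u_1\|$.

When $\alpha=\beta$, also let $\phi_z=g_{\theta^*+t(z)}$. By (1), homogeneity and the triangle inequality, for small $t$,
$$|\phi_z(x)|\le2\|z\|\,\mathbb I\big(\operatorname{gap}(x-\alpha)\le C\|z\|\big),\qquad|g_\theta(x)-\phi_z(x)|\le C|t'|(1+\|x\|).\tag{9}$$

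**Lemma A.6.** *Under the hypotheses of either part of Theorem 2.2, for small $\delta$ and for $\theta$ near $\theta^*$,*
$$\mathbb E\sup_{\rho(\theta)\le\delta}g_\theta(X)^2\le C\delta^2,\qquad\mathbb E\,R_X(g_\theta(X))\ge c\,\rho(\theta)^2.$$

*Proof.* First let $\alpha\ne\beta$. The upper bound follows from $|g_\theta(x)|\le C|t|(1+\|x\|)$.

If the lower bound failed, it would fail along some $\theta_k=\theta^*+\tau_kt_k$ with $\tau_k\downarrow0$, $|t_k|=1$ and $t_k\to t$, the ratio of the two sides tending to zero. But $g_{\theta_k}/\tau_k\to\dot h_t$ pointwise. Fatou's lemma and Proposition 2 give
$$\liminf_k\tau_k^{-2}\,\mathbb ER_X(g_{\theta_k}(X))\ge\tfrac12\mathbb E\big[S'(h^*(X))\dot h_t(X)^2\big]>0,$$
a contradiction.

Now let $\alpha=\beta$. The upper bound follows from (9) and (B), because $\|z\|\le\delta^{2/3}$.

For the lower bound, put $s_*=\|\alpha\|+1$. Let $K\subset L$ be the compact set where all $s_j\le s_*+1$, and write $\|g\|_K^2=\mathbb E[g(X)^2\,\mathbb I(X\in K)]$. Since $h^*$ and $g_\theta$ are uniformly bounded on $K$, we have $\mathbb ER_X(g_\theta(X))\ge c\|g_\theta\|_K^2$. We will show that
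$$\|g_\theta\|_K\ge c|t'|,\qquad\|\phi_z\|_K\ge c\|z\|^{3/2}.\tag{10}$$
This suffices, because $\|\phi_z\|_K\le\|g_\theta\|_K+C|t'|$ by (9).

*First inequality of (10).* This part uses only (A). Let $\eta=\|g_\theta\|_K$. On the cube $[s_*,s_*+1]^{r-1}$ of the $(p,T)$-cone, (4) gives
$$g_\theta=(\mu_0-\mu_1)\Big(\sum_js_j+\alpha_p\Big)+(\lambda_0u_0-\lambda_1u_1)_p+c_T(\theta).$$
The law of $X$ has full support on the cube. By equivalence of norms, the coefficients of this affine function are $O(\eta)$. Comparing the points of each line yields
$$|\mu_0-\mu_1|+\|\lambda_0u_0-\lambda_1u_1\|\le C\eta.$$

At a fixed point $x_0$ of one cube we have $|g_\theta(x_0)|\le C\eta$, while (1) gives
$$g_\theta(x_0)=(\mu_0-\mu_1)d(x_0,\alpha)+D_\alpha(\lambda_0u_0)(x_0)-D_\alpha(\lambda_1u_1)(x_0)+b(\lambda)-b(\lambda^*).$$
Hence $|b(\lambda)-b(\lambda^*)|\le C\eta$. The map $\lambda\mapsto(\lambda_0-\lambda_1,b(\lambda))$ has Jacobian determinant $(e-1)(1/\lambda_1^*-1/\lambda_0^*)\ne0$ at $\lambda^*$. So $|\mu_0|+|\mu_1|\le C\eta$, and then $|t'|\le C\eta$.

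*Second inequality of (10).* For small $z$ and $y=0,1$,
$$\psi_{p,T}(\alpha+z/\lambda_y^*)=a+\tau/\lambda_y^*,\qquad a=\psi_{p,T}(\alpha),\quad\tau=\max\{z_i:i\in\arg\max\nolimits_T\alpha\}-z_p.$$
Take the line through a maximizing and a minimizing coordinate of $z$. For one of these two coordinates $p$, we have $|\tau|\ge\|z\|/2$.

The interval between $a$ and $a+\tau/\max_y\lambda_y^*$ lies in $[0,s_*]$ and has length $\ell\ge c\|z\|$. Fix $s_2,\dots,s_{r-1}\in[s_*,s_*+1]$. By (4), $\phi_z$ is affine in $s_1$ on this interval, with slope $\pm\kappa^*\ne0$. So $\int\phi_z^2\,ds_1\ge(\kappa^*)^2\ell^3/12$ there. Integrate over the other coordinates and use the lower bound on the density. ∎

### Proof of Theorem 2.1

The functions $(\pi_\theta/\pi_{\theta^*})^{1/2}$ have the envelope $\pi_{\theta^*}^{-1/2}$, whose second moment is $2$. Their expectations are $1-\mathcal H(\theta)$, where
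$$\mathcal H(\theta)=\frac12\,\mathbb E\sum_{y=0}^1\Big(\sqrt{\pi_\theta(X,y)}-\sqrt{\pi_{\theta^*}(X,y)}\Big)^2.$$
Theorem A.4 and the inequality $\log a\le2(\sqrt a-1)$ give, almost surely and uniformly over $\Theta$,
$$l_n(\theta)-l_n(\theta^*)\le-2\mathcal H(\theta)+o(1).$$

If $\mathcal H(\theta_k)\to0$, then along a subsequence $h_{\theta_k}(X)\to h^*(X)$ almost surely. By (A), this convergence holds on a dense subset of $L$. Proposition 1 then shows that $\inf_{\theta\notin U}\mathcal H(\theta)>0$, which proves the first assertion.

Taking $U$ compact shows that the supremum of $l_n$ over $\Theta_0$ is eventually attained in $U\cap\Theta_0$. ∎

### Proof of Theorem 2.2

By Theorem 2.1, we may restrict to a neighbourhood of $\theta^*$ in which Lemma A.6 holds. Consider the shell $2^j\le\sqrt n\,\rho(\theta)<2^{j+1}$. On it, $\mathbb E\Lambda_n(\theta)\le-c4^j$ by (8) and Lemma A.6.

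Since $|\log(\pi_\theta/\pi_{\theta^*})|\le|g_\theta|$, Theorem A.4 and Lemma A.6 bound the expected supremum of $|\Lambda_n-\mathbb E\Lambda_n|$ over the shell by $C2^j$. As $\Lambda_n(\hat\theta_n)\ge0$, Markov's inequality shows that $\hat\theta_n$ lies in the shell with probability at most $C2^{-j}$.

Summing over large $j$ gives $\rho(\hat\theta_n)=O_p(n^{-1/2})$. Both parts follow from the definition of $\rho$. ∎

### Proof of Theorem 2.4

We first check that $u\mapsto D_{\omega_y^*}u(X)$ is almost surely linear on $W_y$. If $L=V$, the coordinates of $X-\omega_y^*$ are almost surely distinct, and this is clear.

Otherwise, $\mathbb P(X_p-X_q=a)=0$ for each $a\ne0$. So almost surely, ties in $X-\omega_y^*$ occur only within level sets of $\omega_y^*$. Every $u\in W_y$ is constant on those sets, which again gives linearity.

**Part i.** On $\theta^*+W$, the function $h_\theta(X)$ is thus almost surely differentiable at $\theta^*$. Both $\log\pi_\theta$ and $\sqrt{\pi_\theta}$ are Lipschitz near $\theta^*$ with constant $C(1+\|X\|)$. Dominated convergence gives differentiability in quadratic mean, with score $(Y-S(h^*(X)))\dot h_t(X)$ and information $\mathcal I$.

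If $\alpha\ne\beta$, then $\mathcal I$ is positive definite by Proposition 2. If $\alpha=\beta$, the first inequality of (10) gives $\|\dot h_t\|_K\ge c|t'|$ in the limit. By hypothesis $t'\ne0$ for every nonzero $t\in W$, so $\mathcal I$ is again positive definite. Theorems 2.1 and A.5 complete the proof.

**Part ii.** Let $\hat z$ and $\hat t'$ be the coordinates $z$ and $t'$ of $\hat\theta_n$. Theorem 2.2 gives the upper bound, together with $\hat t'=O_p(n^{-1/2})$ and $\hat\omega_y-\alpha=\hat z/\lambda_y^*+O_p(n^{-1/2})$. It remains to show that
$$\lim_{\epsilon\downarrow0}\limsup_n\mathbb P\big(\|\hat z\|\le\epsilon n^{-1/3}\big)=0.\tag{11}$$

*Step 1: some move of order $n^{-1/3}$ raises the likelihood.* Choose $\zeta$ with $\|\zeta\|=1$ and $t(\zeta)\in W$. Fix an integer $k\ge1$ and $\tau\in(0,1)$. For $1\le j\le k$, put
$$z_j=\tau^jn^{-1/3}\zeta,\qquad\Lambda_{nj}=\Lambda_n(\theta^*+t(z_j)).$$

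By (9), (10) and (B), the variance $\sigma_{nj}^2$ of $\sum_i\varepsilon_i\phi_{z_j}(X_i)$ lies between $c\tau^{3j}$ and $C\tau^{3j}$ for large $n$. For $j<l$, the covariance of two such sums is at most $C\tau^{j+2l}$ in absolute value. Their correlation is therefore $O(\sqrt\tau)$.

The summands tend to zero uniformly, so Lindeberg's theorem applies. Also $\sum_iR_{X_i}(\phi_{z_j}(X_i))$ has mean $\sigma_{nj}^2/2+o(1)$ and variance $o(1)$. Every subsequential limit of $(\Lambda_{nj})_j$ is thus of the form $(\sigma_jZ_j-\sigma_j^2/2)_j$. Here $\sigma_j$ is comparable to $\tau^{3j/2}$, and the $Z_j$ are jointly Gaussian standard variables with correlations $O(\sqrt\tau)$.

The inequality $\sigma_jZ_j-\sigma_j^2/2\le\tau^{3k}$ implies $Z_j\le C\tau^{3/2}$. The probability that the latter holds for all $j$ tends to $2^{-k}$ as $\tau\to0$. We can therefore fix $\tau$ so that
$$\limsup_n\mathbb P\Big(\max_j\Lambda_{nj}\le\tau^{3k}\Big)\le2^{1-k}.\tag{12}$$

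*Step 2: the gain persists at nearby parameters.* For $\Gamma>0$ and $0<\epsilon\le1$, let
$$\mathcal B_n=\{\theta\in\Theta_0:|t'|\le\Gamma n^{-1/2},\ \|z\|\le\epsilon n^{-1/3}\}.$$
For $\theta\in\mathcal B_n$ and a fixed $j$, define
$$\xi_\theta=g_{\theta+t(z_j)}-g_\theta-\phi_{z_j},\qquad\Delta_j(\theta)=\Lambda_n(\theta+t(z_j))-\Lambda_n(\theta)-\Lambda_{nj}.$$
In this step, constants do not depend on $\Gamma$ or $\epsilon$.

For large $n$ we have $u_y\in W_y$ and $\|u_y\|\le C\epsilon n^{-1/3}$ on $\mathcal B_n$. Let $N_n=\{x:\operatorname{gap}(x-\alpha)\le C_1n^{-1/3}\}$ with $C_1$ large. Then almost surely, uniformly on $\mathcal B_n$,
$$\begin{aligned}|g_\theta|&\le\bar g:=C\Gamma n^{-1/2}(1+\|x\|)+2\epsilon n^{-1/3}\mathbb I_{N_n},\\ |\phi_{z_j}|&\le\bar\phi:=2n^{-1/3}\mathbb I_{N_n},\\ |\xi_\theta|&\le\bar\xi:=C\Gamma n^{-5/6}+C\epsilon n^{-1/3}\mathbb I_{N_n}.\end{aligned}$$

The first two bounds are (9). For the third, replace $\lambda_y$ by $\lambda_y^*$ in $\xi_\theta$, at a cost of $C\Gamma n^{-5/6}$. What remains is a fixed linear combination of the mixed second differences of $d(x,\cdot)$ at $\alpha$, with increments $u_y$ and $z_j/\lambda_y^*$. Each is at most $2\|u_y\|$ in absolute value. Each vanishes off $N_n$, by (1) and the linearity proved above.

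By (B), $\mathbb P(X\in N_n)\le Cn^{-1/3}$. The Cauchy–Schwarz inequality and the finite second moment give
$$\mathbb E[(1+\|X\|)\mathbb I_{N_n}]\le\mathbb P(X\in N_n)^{1/2}\,\mathbb E[(1+\|X\|)^2\mathbb I_{N_n}]^{1/2}=o(n^{-1/6}).$$
The bounds on $R_x$ give
$$|R_x(g+\phi+\xi)-R_x(g)-R_x(\phi)|\le|g\phi|+|\xi|(|g|+|\phi|+|\xi|).$$
Combining these with (8), and applying Theorem A.4 to $\sum_i\varepsilon_i\xi_\theta(X_i)$, we obtain
$$\mathbb E\sup_{\mathcal B_n}|\Delta_j|\le C(n\,\mathbb E\bar\xi^2)^{1/2}+n\,\mathbb E\big[\bar g\bar\phi+\bar\xi(\bar g+\bar\phi+\bar\xi)\big]\le C\epsilon+o(1).\tag{13}$$

*Step 3: conclusion.* If $\hat\theta_n\in\mathcal B_n$ and $n$ is large, then $\hat\theta_n+t(z_j)\in\Theta_0$. Maximality gives $\Lambda_{nj}\le-\Delta_j(\hat\theta_n)$ for every $j$. By (12), (13) and Markov's inequality,
$$\limsup_n\mathbb P(\hat\theta_n\in\mathcal B_n)\le2^{1-k}+Ck\epsilon\tau^{-3k}.$$
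Let $\Gamma\to\infty$, using $\hat t'=O_p(n^{-1/2})$. Then let $\epsilon\to0$, and finally $k\to\infty$. This proves (11). ∎
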